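# Time-Dependent Diffusivity Can Limit the Reach of Controls in Degenerate Parabolic Equations with Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether the state and the accumulated memory of a parabolic equation with a Volterra term can be approximately controlled together from a fixed open region, when the diffusion is multiplied by a positive function $b(t)$. We treat one-dimensional operators in divergence and non-divergence form with boundary degeneracy of order $K<2$, and the Dirichlet Laplacian on smooth bounded domains. The kernels do not depend on the space variable. In one dimension, for all bounded kernels, we find a number $L^*\in[0,\infty]$, independent of the spatial operator, such that the property holds if the largest intrinsic distance to the control region is below $L^*$ and fails if it is above $L^*$. Our main result is that $b$ can give this number any value, provided that the kernels are Lipschitz and the terminal kernel has no zeros. For each $L\in(0,\infty]$, a uniformly small perturbation of $b$ then makes the property hold exactly when every point lies within distance $L$ of the control region, in every dimension. When both kernels are the same nonzero exponential, a periodic $b$ imposes no restriction on the region once the control time exceeds one period. Neither this waiting time nor the condition $K<2$ can be removed in general.

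**Keywords:** Parabolic equation with memory; non-autonomous diffusion; boundary degeneracy; approximate controllability; unique continuation

**MSC 2020:** 93B05, 35K65, 45K05, 35B60

## 1. Introduction

Unique continuation is the dual form of approximate controllability. For the heat equation it holds from every nonempty open set and in every time. For the wave equation it reaches only a finite distance from the observed set [13]. We show that a parabolic equation with memory can acquire a finite reach of this kind through an arbitrarily small variation of its diffusivity in time.

For equations that degenerate at the boundary with order $K<2$, null controllability was obtained in [2] in divergence form and in [5] in non-divergence form. Time-dependent diffusion was studied in [1]. In the absence of lower-order terms, a factor $b(t)$ in front of the diffusion is removed by a change of the time variable.

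For autonomous equations with convolution memory, approximate controllability of the state from arbitrary fixed regions was proved in [4, 10, 18]. Null controllability from such regions generally fails [9, 10, 18]. Souza and Vanlaere [15] recently extended this negative result to smooth non-convolution, space-dependent kernels satisfying nonvanishing conditions.

Chaves-Silva, Zhang and Zuazua [6] introduced memory-type null controllability, in which both the state and the accumulated memory must vanish. They proved it for exponential-polynomial kernels and suitable moving regions. Wang, Zhang and Zuazua [16] characterized moving observation sets for analytic convolution kernels. Jha and George [11] study the memory-type problem with boundary degeneracy, a diffusivity $b(t)$ and a moving region. Their reason for moving the region is the failure of exact controllability from a fixed one.

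This raises a question that we have not found in the literature:

> Can a fixed region at least bring the state and the memory arbitrarily close to zero, and does the answer depend on $b$?

An example shows that it does depend on $b$. Let $T<\pi/2$ and consider

$$
u_t-\frac{1}{\cos t}\,\Delta u+z=\chi_\omega f,\qquad z(t)=\int_0^t u(s)\,ds .
$$

Then

$$
\partial_t\big[(\cos t)\,u+(\sin t)\,z-\Delta z\big]=(\cos t)\,\chi_\omega f. \tag{1.1}
$$

Outside $\overline\omega$ the bracket equals $u(0)$ for every control. Hence $u(T)$ and $z(T)$ cannot both be made small, unless $u(0)$ vanishes there. We shall see that in one dimension every obstruction comes from a conservation law like (1.1), in which differential operators may be replaced by nonlocal operators of finite range.

### 1.1. Degeneracy and the Control Problem

**Assumption 1.1.** The function $a\in C([0,1])\cap C^1((0,1))$ is positive on $(0,1)$, and there is $K\in(0,2)$ such that $(x-x_0)a'(x)\le Ka(x)$ near each endpoint $x_0\in\{0,1\}$.

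This covers weak and strong degeneracy, at one or both endpoints. We consider

$$
(P_i)\qquad
\begin{cases}
u_t+b(t)A_iu+\displaystyle\int_0^tM(t,s)u(s)\,ds=\chi_\omega f &\text{in }(0,T)\times\Omega,\\[1ex]
u(0)=u_0,
\end{cases}
$$

in three settings:

- $A_1u=-au_{xx}$ on $\Omega=(0,1)$;
- $A_2u=-(au_x)_x$ on $\Omega=(0,1)$;
- $A_3u=-\Delta u$ on a smooth, bounded, connected domain $\Omega\subset\mathbb R^n$.

The boundary condition is $u=0$, except that for $i=2$ we impose $au_x=0$ at an endpoint near which $1/a$ is not integrable. The state space is $H=L^2(\Omega;\rho\,dx)$, with $\rho=1/a$ for $i=1$ and $\rho=1$ otherwise. The cases $i=1,2$ contain the operators of [11].

Throughout, $b\in C([0,T])$ is positive, $M$ and $\widetilde M$ are bounded real Borel functions, and $\omega\subset\Omega$ is open and nonempty. We call $\widetilde M$ the terminal kernel and put

$$
z(T)=\int_0^T\widetilde M(T-s)u(s)\,ds .
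$$

**Definition 1.2.** Problem $(P_i)$ is *approximately memory-type controllable* if, for every $u_0\in H$, the set
$$\{(u(T),z(T)):f\in L^2(0,T;H)\}$$
is dense in $H\times H$. It is *approximately memory-type null controllable* if the closure of this set always contains $(0,0)$.

For $i=1,2$ let $d(x,y)=|\int_x^ya^{-1/2}|$. For $i=3$ let $d(x,y)$ be the infimum of the lengths of paths joining $x$ and $y$ in $\Omega$. The relevant geometric quantity is the finite number

$$
d_\omega=\sup_{x\in\Omega}d(x,\omega).
$$

We prove three results.

First, we define a critical distance $L^*\in[0,\infty]$ from $b$, $M$, $\widetilde M$ and $T$ alone. For $i=1,2$, approximate memory-type controllability holds if $d_\omega<L^*$ and fails if $d_\omega>L^*$ (Theorem 4.3). In particular, the two forms of the operator have the same threshold.

Second, suppose that the kernels are Lipschitz and that $\widetilde M$ has no zeros. For every $L\in(0,\infty]$ we construct a uniformly dense set of Lipschitz diffusivities for which both properties in Definition 1.2 are equivalent to $d_\omega\le L$, in all three settings (Theorem 5.4). The value $L^*=0$ occurs densely too. The diffusivities can be taken analytic when the kernels are analytic, for instance when $M=\widetilde M=1$. The obstruction concerns the pair: the state and the memory are each approximately controllable on their own (Proposition 5.2).

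Third, suppose that both kernels are the same nonzero exponential. If $b$ is periodic and $T$ exceeds the period, every region gives approximate memory-type controllability (Theorem 6.1). This can fail when $T$ equals the period, and also when $a(x)=x^2$.

The closest earlier work is that of Halanay and Pandolfi [10]. They use a Volterra transformation in time to transfer approximate controllability of the state from the heat equation to an autonomous equation with convolution memory. Lemma 5.1 is a non-convolution version of that idea. The terminal memory leaves a source term after the transformation, and we prescribe this term by solving a nonlinear inverse problem for $b$. That step is modelled on inverse scattering [17] and on the local inverse spectral theory of Simon [14]. Separated solutions are a known cause of non-uniqueness in source problems with unknown initial state; see [3]. Localizing functions of an operator through the wave equation goes back to [7]. From [11] we take only the setting.

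Section 2 fixes the functional framework, and Section 3 treats well-posedness and duality. Sections 4, 5 and 6 prove the three results in turn. Section 7 is an appendix with the proofs of the lemmas on the spatial operators.

## 2. Preliminaries

### 2.1. Weighted Spaces

Put $p=a$ for $i=2$ and $p=1$ otherwise. For $i=1,2$, let $V$ consist of the functions $u\in H\cap H^1_{\rm loc}(0,1)$ that satisfy $\int p|u'|^2<\infty$ and vanish at each endpoint near which $1/p$ is integrable. For $i=3$, let $V=H^1_0(\Omega)$. Then $A=A_i$ is the nonnegative self-adjoint operator associated with the form $\int p|\nabla u|^2$ on $V$.

We use complex-valued functions and the bilinear pairing $[u,w]=\int_\Omega uw\rho\,dx$. Since the coefficients are real, the real and complex control problems are equivalent. Lemmas 2.1, 2.2 and 2.4 are proved in Section 7.

**Lemma 2.1.** *The operator $A$ has compact resolvent.*

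**Lemma 2.2.** *Let $c\in H$ and $L>0$.*

1. *If $c=0$ on $\{d(\cdot,\omega)\le L\}$, then $\cos(s\sqrt A)c=0$ on $\omega$ for $|s|\le L$.*
2. *If $d_\omega\le L$ and $\cos(s\sqrt A)c=0$ on $\omega$ for $0\le s\le L$, then $c=0$. In particular, no eigenfunction vanishes on $\omega$.*
3. *If $(A+\mu)^{-1}c=0$ on $\omega$ for all large $\mu$, or if $e^{-\tau A}c=0$ on $\omega$ for all $\tau$ in an interval, then $c=0$.*

### 2.2. Entire Functions of Finite Range

We take $\operatorname{Re}\sqrt\mu\ge0$. For $0\le L<\infty$, let $\mathcal E_L$ be the space of entire functions $F$ such that, for some $C$ and $m$,

$$
|F(\mu)|\le C(1+|\mu|)^m e^{L\operatorname{Re}\sqrt\mu},\qquad \mu\in\mathbb C. \tag{2.1}
$$

**Lemma 2.3.** *Let $0\le L<d_\omega$. There are an entire function $\beta$ and $c\in H$ with the following properties. For every $F\in\mathcal E_L$, the function $\beta F$ is bounded on $(-\infty,0]$, and $(\beta F)(-A)c$ vanishes on $\omega$. Moreover, $(\beta F)(-A)c\ne0$ unless $F\equiv0$.*

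*Proof.* Fix $\delta>0$ with $L+\delta<d_\omega$. Choose $c\neq0$ vanishing on $\{d(\cdot,\omega)\le L+\delta\}$. Take a nonzero even $\beta_0\in C_c^\infty(-\delta,\delta)$ and put $\beta(\mu)=\int\beta_0(s)\cosh(s\sqrt\mu)\,ds$. For every $m$,

$$
|(\beta F)(-k^2)|\le C_m(1+|k|)^{-m}e^{(L+\delta)|\operatorname{Im}k|},\qquad k\in\mathbb C. \tag{2.2}
$$

By the Paley–Wiener theorem, $(\beta F)(-k^2)=\int w(s)\cos(sk)\,ds$ for a smooth $w$ supported in $[-L-\delta,L+\delta]$. Lemma 2.2(1) shows that $(\beta F)(-A)c=0$ on $\omega$.

Suppose that $F\not\equiv0$ and $(\beta F)(-A)c=0$. Choose an eigenvalue $\lambda$ whose spectral projection satisfies $\pi_\lambda c\ne0$. Write $\beta F=(\mu+\lambda)^lF_1$ with $F_1(-\lambda)\ne0$. The function $F_1$ also satisfies (2.2), so $F_1(-A)c$ vanishes on $\omega$. Its components along all other eigenspaces are zero. It therefore equals the eigenfunction $F_1(-\lambda)\pi_\lambda c$, contradicting Lemma 2.2(2). ∎

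**Lemma 2.4.** *Let $i\in\{1,2\}$ and $L>d_\omega$. There are finitely many entire functions $\Theta_j:\mathbb C\to H$ such that:*

1. *$\Theta_j(\mu)\in D(A)$, and $(A+\mu)\Theta_j(\mu)$ vanishes outside $\omega$;*
2. *$\|\Theta_j(\mu)\|$ satisfies the bound (2.1);*
3. *every eigenfunction with eigenvalue $\lambda$ is a linear combination of the $\Theta_j(-\lambda)$.*

## 3. Well-Posedness and Duality

The operators $\exp(-A\int_s^tb)$, $s\le t$, are strongly continuous contractions. Successive approximation in the Duhamel formula gives a unique mild solution $u\in C([0,T];H)$ of $(P_i)$. The same holds, for $\varphi_T,\psi\in H$, for the adjoint problem

$$
-\varphi_t+b(t)A\varphi+\int_t^TM(s,t)\varphi(s)\,ds=\widetilde M(T-t)\psi,\qquad \varphi(T)=\varphi_T. \tag{3.1}
$$

Mild solutions satisfy their equations after pairing with an element of $D(A)$. Integration by parts and Fubini's theorem, applied first on bounded spectral subspaces, give

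$$
[u(T),\varphi_T]+[z(T),\psi]=[u_0,\varphi(0)]+\int_0^T[\chi_\omega f,\varphi]\,dt. \tag{3.2}
$$

We call a solution of (3.1) *invisible* if it vanishes on $(0,T)\times\omega$.

**Lemma 3.1.** *Problem $(P_i)$ is approximately memory-type controllable if and only if every invisible solution has $\varphi_T=\psi=0$. If some invisible solution has $\varphi(0)\neq0$, then $(P_i)$ is not approximately memory-type null controllable.*

*Proof.* By (3.2), the data of the invisible solutions form the annihilator of the pairs reachable from zero. This proves the first statement. For the second, take $u_0=\overline{\varphi(0)}$. The right-hand side of (3.2) is then $\|\varphi(0)\|^2$ for every $f$. ∎

We now replace $-A$ by a parameter $\mu\in\mathbb C$. Let $y(\cdot,\mu)$ solve

$$
y'=\mu b(t)y-\int_0^tM(t,s)y(s)\,ds,\qquad y(0)=1,
$$

and define the entire functions

$$
Y(\mu)=y(T,\mu),\qquad Z(\mu)=\int_0^T\widetilde M(T-s)y(s,\mu)\,ds.
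$$

For $F,G\in\mathbb C$, the scalar adjoint problem is

$$
-\xi'=\mu b(t)\xi-\int_t^TM(s,t)\xi(s)\,ds+\widetilde M(T-t)F,\qquad \xi(T)=G. \tag{3.3}
$$

Its solution is entire in $\mu$.

**Lemma 3.2.** *The solution of (3.3) satisfies $\xi(0)=GY(\mu)+FZ(\mu)$ and*

$$
\|\xi\|_\infty\le C\big(|\xi(0)|+|F|+|G|\big),
$$

*where $C$ does not depend on $\mu\in\mathbb C$.*

*Proof.* The identity is the scalar version of (3.2). Write (3.3) as $-\xi'=\mu b\xi+r$, and fix $\mu_*>0$ with $\mu_*\min b\ge2T\|M\|_\infty$.

If $\operatorname{Re}\mu\le\mu_*$, integration from $T$ and Gronwall's lemma give $\|\xi\|_\infty\le C(|F|+|G|)$. If $\operatorname{Re}\mu\ge\mu_*$, we integrate from $0$:

$$
\xi(t)=e^{-\mu\int_0^tb}\xi(0)-\int_0^te^{-\mu\int_s^tb}r(s)\,ds.
$$

This gives $\|\xi\|_\infty\le|\xi(0)|+\frac12\|\xi\|_\infty+C|F|$. ∎

## 4. The Critical Distance in Non-Divergence and Divergence Form

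**Definition 4.1.** A *conservation law of range $L$* is a triple $E,F,G\in\mathcal E_L$, with $F$ and $G$ not both identically zero, such that

$$
G(\mu)Y(\mu)+F(\mu)Z(\mu)=E(\mu),\qquad\mu\in\mathbb C. \tag{4.1}
$$

The *critical distance* $L^*$ is the infimum of the $L\ge0$ for which such a law exists, with $\inf\emptyset=\infty$.

For example, (1.1) corresponds to the law $(\cos T)Y+(\sin T-\mu)Z=1$, which has range $0$.

**Proposition 4.2.** *Let $i\in\{1,2,3\}$, and suppose that there is a conservation law of range $L<d_\omega$. Then $(P_i)$ is not approximately memory-type controllable. If $E\not\equiv0$, it is not approximately memory-type null controllable either.*

*Proof.* Let $\xi(t,\mu)$ solve (3.3) with data $F(\mu),G(\mu)$. By Lemma 3.2, $\xi(0,\cdot)=E$ and $\xi(t,\cdot)\in\mathcal E_L$ for every $t$. Take $\beta$ and $c$ from Lemma 2.3, and set

$$
\varphi_T=(\beta G)(-A)c,\qquad \psi=(\beta F)(-A)c.
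$$

Expansion in eigenfunctions shows that the solution of (3.1) is $\varphi(t)=(\beta\,\xi(t,\cdot))(-A)c$. By Lemma 2.3, this solution is invisible and its data are not both zero. The same lemma gives $\varphi(0)\ne0$ if $E\not\equiv0$. Lemma 3.1 concludes the proof. ∎

The obstruction also applies to any moving support $\omega(t)\subset\omega$.

**Theorem 4.3.** *Let $i\in\{1,2\}$. Problem $(P_i)$ is approximately memory-type controllable if $d_\omega<L^*$, and is not if $d_\omega>L^*$.*

*Proof.* The second assertion follows from Proposition 4.2. For the first, fix $L$ with $d_\omega<L<L^*$, and let $\varphi$ be invisible. For a function $\Theta_j$ from Lemma 2.4, put

$$
\xi(t,\mu)=[\varphi(t),\Theta_j(\mu)],\qquad F(\mu)=[\psi,\Theta_j(\mu)],\qquad G=\xi(T,\cdot),\qquad E=\xi(0,\cdot).
$$

Then $E,F,G\in\mathcal E_L$. Since $\varphi(t)$ vanishes on $\omega$ and $(A+\mu)\Theta_j(\mu)$ vanishes outside $\omega$,

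$$
[\varphi(t),A\Theta_j(\mu)]=-\mu\,\xi(t,\mu).
$$

Thus $\xi$ solves (3.3), and Lemma 3.2 gives (4.1). Because $L<L^*$, we must have $F=G\equiv0$.

This holds for every $j$. By Lemma 2.4(3), $\varphi_T$ and $\psi$ annihilate all eigenfunctions. They are zero by Lemma 2.1, and Lemma 3.1 applies. ∎

For arbitrary $b$, we do not decide the case $d_\omega=L^*$, nor whether the positive assertion extends to $n\ge2$. Both points are settled for the diffusivities with $L^*>0$ constructed in the next section.

## 5. Diffusivities with a Prescribed Critical Distance

### 5.1. Removal of the Volterra Term

Let $B=\int_0^Tb$. Define $\theta:[0,B]\to[0,T]$ by $\int_{T-\theta(\tau)}^Tb=\tau$, and put $q=\theta'=1/b(T-\theta)$. For $\phi(\tau)=\varphi(T-\theta(\tau))$, problem (3.1) becomes

$$
\phi'+A\phi+\int_0^\tau N(\tau,\sigma)\phi(\sigma)\,d\sigma=g(\tau)\psi,\qquad\phi(0)=\varphi_T, \tag{5.1}
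$$

where

$$
N(\tau,\sigma)=q(\tau)q(\sigma)M\big(T-\theta(\sigma),T-\theta(\tau)\big),\qquad g=q\,\widetilde M(\theta). \tag{5.2}
$$

For $0\le s\le\tau\le B$, let $R$ solve

$$
R(\tau,s)=-\int_s^\tau\Big(N(\sigma,\sigma-s)+\int_0^sN(\sigma,\sigma-r)R(\sigma-r,s-r)\,dr\Big)d\sigma. \tag{5.3}
$$

The $m$-th term of the Neumann series is bounded by $(B\|N\|_\infty)^{m+1}s^m/m!$, so there is a unique bounded solution. It is Lipschitz in $\tau$, uniformly in $s$, and $R(\tau,\tau)=0$. Set

$$
(Pw)(\tau)=w(\tau)+\int_0^\tau R(\tau,s)w(\tau-s)\,ds. \tag{5.4}
$$

This Volterra operator is invertible on $L^\infty(0,B)$ and on $C([0,B];H)$. We call $h=P^{-1}g$ the *profile* of $b$.

**Lemma 5.1.** *For every Lipschitz function $w$,*

$$
(Pw)'(\tau)+\int_0^\tau N(\tau,\sigma)(Pw)(\sigma)\,d\sigma=(Pw')(\tau)\quad\text{a.e.} \tag{5.5}
$$

*The solution of (5.1) is $\phi=Pv$, where*

$$
v'+Av=h(\tau)\psi,\qquad v(0)=\varphi_T. \tag{5.6}
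$$

*In particular, $\varphi$ is invisible if and only if $v=0$ on $(0,B)\times\omega$.*

*Proof.* Since $R(\tau,\tau)=0$, we have

$$
(Pw)'-Pw'=\int_0^\tau\partial_\tau R(\tau,s)w(\tau-s)\,ds.
$$

By (5.3) and Fubini's theorem, the right-hand side equals $-\int_0^\tau N(\tau,\tau-r)(Pw)(\tau-r)\,dr$. This proves (5.5). Applying it to each Fourier coefficient of $v$ gives $\phi=Pv$. Finally, $P$ is invertible and commutes with multiplication by $\chi_\omega$. ∎

**Proposition 5.2.** *For every $i$, $b$, $\omega$ and $u_0$, the reachable values of $u(T)$ are dense in $H$. So are those of $z(T)$, unless $\widetilde M=0$ a.e.*

*Proof.* By (3.2), it suffices to consider invisible solutions with $\psi=0$ in the first case and with $\varphi_T=0$ in the second.

If $\psi=0$, then $v=e^{-\tau A}\varphi_T$, and Lemma 2.2(3) gives $\varphi_T=0$. If $\varphi_T=0$, the convolution of $h\neq0$ with $\chi_\omega e^{-\tau A}\psi$ vanishes on $(0,B)$. By Titchmarsh's convolution theorem, $\chi_\omega e^{-\tau A}\psi=0$ for small $\tau$. Hence $\psi=0$. ∎

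### 5.2. Recovery of the Diffusivity from Its Profile

Assume now that $M$ and $\widetilde M$ are Lipschitz and that $\widetilde M$ has no zeros on $[0,T]$. Fix a positive $b_0\in C([0,T])$, with associated $B_0$ and $q_0$. We treat two cases together.

- *Lipschitz case.* Extend the kernels to Lipschitz functions on $\mathbb R^2$ and $\mathbb R$, and extend $q_0$ continuously. Let $S=[0,B_0+\delta]$ and $X=C(S;\mathbb R)$.
- *Analytic case.* Here $M$, $\widetilde M$ and $b_0$ are real analytic near their closed domains. Let $S=\{\tau\in\mathbb C:\operatorname{dist}(\tau,[0,B_0])\le\delta\}$. Let $X$ consist of the continuous functions on $S$ that are holomorphic inside and real on $S\cap\mathbb R$.

In both cases $X$ carries the supremum norm, and the real polynomials are dense in it.

For $q\in X$ near $q_0$, put $\theta_q(\tau)=\int_0^\tau q$. Define $N_q,g_q,R_q,P_q$ by (5.2)–(5.4), with all variables on the segment $[0,\tau]$. Choose $\delta$, and then a ball $\mathcal B\subset X$ about $q_0$, so small that the following hold uniformly for $q\in\mathcal B$:

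- $q>0$ on $S\cap\mathbb R$, and $\theta_q(B_0+\delta)>T$;
- $|\widetilde M(\theta_q)|$ is bounded below on $S$;
- in the analytic case, the arguments of the kernels stay in convex sets where the kernels are holomorphic with bounded derivatives.

In the analytic case, rescaling the integration variables by $\tau$ shows that each term of the Neumann series for $R_q(\tau,r\tau)$, $0\le r\le1$, is holomorphic in $\tau$. So in both cases $P_q$ and its inverse act on $X$, with bounds uniform on $\mathcal B$. Let $h_0=P_{q_0}^{-1}g_{q_0}$.

**Lemma 5.3.** *Every $h\in X$ sufficiently close to $h_0$ restricts to the profile of a positive $b\in C([0,T])$, and $b\to b_0$ uniformly as $h\to h_0$. If $h$ is Lipschitz, so is $b$. In the analytic case, $b$ is analytic and $b\to b_0$ in every $C^m([0,T])$.*

*Proof.* The equation $g_q=P_qh$ can be written as

$$
q=\Gamma_h(q):=\frac{P_qh}{\widetilde M(\theta_q)}.
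$$

Let $q_1,q_2\in\mathcal B$ and $\tau\in S$. Put $e=|q_1-q_2|$ and $I=\int_{[0,\tau]}e(\sigma)|d\sigma|$. On $[0,\tau]$ we have $|\theta_{q_1}-\theta_{q_2}|\le I$, and therefore

$$
|N_{q_1}-N_{q_2}|(\sigma,\sigma-r)\le C\big(e(\sigma)+e(\sigma-r)+I\big).
$$

For $r\in[0,s]$, the integral of this expression over $\sigma\in[s,\tau]$ is at most $CI$. Let $J(s)=\sup_{\sigma\in[s,\tau]}|R_{q_1}-R_{q_2}|(\sigma,s)$. Subtracting the two equations (5.3) gives

$$
J(s)\le CI+C\int_{[0,s]}J(r)|dr|.
$$

Hence $J\le CI$ by Gronwall's lemma. For $\|h-h_0\|\le1$ it follows that

$$
|\Gamma_h(q_1)-\Gamma_h(q_2)|(\tau)\le C_1\int_{[0,\tau]}|q_1-q_2|\,|d\sigma| .
$$

Thus $\Gamma_h$ has Lipschitz constant $1/2$ in the equivalent norm $\|q\|_*=\sup_Se^{-2C_1|\tau|}|q(\tau)|$. Also $\|\Gamma_h(q_0)-q_0\|_*\le C\|h-h_0\|$. For $h$ close to $h_0$, the contraction principle gives a fixed point $q\in\mathcal B$ with $\|q-q_0\|\le C\|h-h_0\|$.

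Define $B$ by $\theta_q(B)=T$, and define $b$ by $b(T-\theta_q(\tau))=1/q(\tau)$. The time change associated with $b$ is $\theta_q$, so its profile is $h|_{[0,B]}$. As $h\to h_0$ we have $q\to q_0$, and hence $b\to b_0$ uniformly.

If $h$ is Lipschitz, then so are $P_qh$, $q=\Gamma_h(q)$ and $b$. In the analytic case, the remaining claims follow from the inverse function theorem and Cauchy's estimates. ∎

### 5.3. The Main Theorem

**Theorem 5.4.** *Let $M$ and $\widetilde M$ be Lipschitz, and suppose that $\widetilde M$ has no zeros on $[0,T]$. Let $b_0\in C([0,T])$ be positive, $L\in[0,\infty]$ and $\varepsilon>0$. There is a positive $b\in W^{1,\infty}(0,T)$, with $\|b-b_0\|_\infty<\varepsilon$ and $L^*=L$, for which the following statements hold for every $i\in\{1,2,3\}$, every admissible $a$ or $\Omega$, and every $\omega$.*

1. *If $d_\omega>L$, then $(P_i)$ is not approximately memory-type null controllable.*
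2. *If $L>0$ and $d_\omega\le L$, then $(P_i)$ is approximately memory-type controllable.*

*If $M$, $\widetilde M$ and $b_0$ are real analytic, then $b$ can be chosen real analytic and $\varepsilon$-close to $b_0$ in any prescribed $C^m$ norm.*

*Proof.* **Step 1: Choice of the profile.** For $0<L<\infty$, put

$$
\nu_l=\frac{1+2\pi\mathrm il}{L},\qquad h^{(L)}(\tau)=\sum_{l\in\mathbb Z}e^{-l^4}e^{\nu_l^2\tau}.
$$

Put also $h^{(0)}=0$ and $h^{(\infty)}(\tau)=\sum_{l\ge1}e^{-l^4}e^{(1+1/l)\tau}$. These functions are entire and real on $\mathbb R$.

For any $r_0$, the real span of $\{e^{r\tau}:r>r_0\}$ is dense in $X$. Indeed, differentiation in $r$ shows that its closure contains $e^{r\tau}$ times every real polynomial. We can therefore choose

$$
h=\sum_{l=1}^m\alpha_le^{r_l\tau}+\varepsilon' h^{(L)},\qquad \alpha_l\in\mathbb R\setminus\{0\},\quad\varepsilon'>0,
$$

arbitrarily close to $h_0$. Here the $r_l>0$ are distinct and are not exponents of $h^{(L)}$. Lemma 5.3 provides a diffusivity $b$ with this profile and with the stated regularity and closeness to $b_0$.

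Write $h=\sum_j\gamma_je^{\mu_j\tau}$. The $\gamma_j$ are nonzero and absolutely summable. The $\mu_j$ are distinct, and each is isolated from the others. Their real parts are bounded above, and their distance from $(-\infty,0]$ is bounded below.

**Step 2: Proof of (1).** Here $L<\infty$. Define

$$
F(\mu)=\big(\cosh(L\sqrt\mu)-\cosh1\big)\prod_{l=1}^m(\mu-r_l).
$$

Then $F\in\mathcal E_L$, $F\not\equiv0$, and $F(\mu_j)=0$ for all $j$. By the maximum principle,

$$
\Big|\frac{F(\mu)}{\mu_j-\mu}\Big|\le\max_{|\mu'-\mu|\le2}|F(\mu')|.
$$

Since $\operatorname{Re}\sqrt\mu$ is uniformly continuous, these quotients satisfy (2.1) uniformly in $j$. Consequently

$$
w(\tau,\mu)=F(\mu)\sum_j\frac{\gamma_je^{\mu_j\tau}}{\mu_j-\mu}
$$

belongs to $\mathcal E_L$, uniformly for $\tau\in[0,B]$. It satisfies $\partial_\tau w=\mu w+Fh$.

By (5.5) and $Ph=g$, the function $\xi(T-\theta(\tau),\mu)=(Pw)(\tau,\mu)$ solves (3.3) with $G=w(0,\cdot)$. Lemma 3.2 gives a conservation law of range $L$, in which

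$$
E(\mu)=(Pw)(B,\mu)=F(\mu)\sum_j\frac{\gamma_j\,(Pe^{\mu_j\cdot})(B)}{\mu_j-\mu}.
$$

If $E\equiv0$, every residue of the last series vanishes. Summing the numerators then gives $0=(Ph)(B)=q(B)\widetilde M(T)$, which is false. So $E\not\equiv0$, and Proposition 4.2 proves (1).

**Step 3: Resolvent identities.** Let $L>0$ and $d_\omega\le L$, and let $\varphi$ be invisible. Put $\psi_j=(A+\mu_j)^{-1}\psi$, which is a bounded sequence in $H$. The solution of (5.6) is

$$
v(\tau)=e^{-\tau A}v_0+\sum_j\gamma_je^{\mu_j\tau}\psi_j,\qquad v_0=\varphi_T-\sum_j\gamma_j\psi_j.
$$

The factors $e^{-l^4}$ make the series entire in $\tau$, so this formula extends $v$ analytically to $(0,\infty)$. By Lemma 5.1, $\chi_\omega v(\tau)=0$ for all $\tau>0$. The Laplace transform gives

$$
\chi_\omega(A+\mu)^{-1}v_0+\sum_j\frac{\gamma_j}{\mu-\mu_j}\chi_\omega\psi_j=0
$$

for large $\mu$. This identity extends to the connected set $\mathbb C\setminus\big((-\infty,0]\cup\overline{\{\mu_j\}}\big)$. Taking residues, we obtain

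$$
(A+\mu_j)^{-1}\psi=0\quad\text{on }\omega,\qquad\text{for every }j. \tag{5.7}
$$

**Step 4: Proof of (2).** If $L=\infty$, the zeros (5.7) of $\mu\mapsto\chi_\omega(A+\mu)^{-1}\psi$ accumulate at $\mu=1$. This function therefore vanishes identically, and $\psi=0$ by Lemma 2.2(3).

Let $L<\infty$. Since $e^{-\nu_lL}=e^{-1}$, direct integration gives, for real $k$,

$$
\int_0^Le^{-\nu_ls}\big(\cos(sk)-e^{-1}\cos((L-s)k)\big)\,ds=\frac{2\nu_l}{e}\,\frac{\cosh1-\cos(Lk)}{k^2+\nu_l^2}.
$$

The operator $\cosh1-\cos(L\sqrt A)$ is boundedly invertible. Put

$$
c=\big(\cosh1-\cos(L\sqrt A)\big)^{-1}\psi,\qquad W(s)=\chi_\omega\cos(s\sqrt A)c.
$$

The spectral theorem and (5.7) yield

$$
\int_0^Le^{-2\pi\mathrm ils/L}\,e^{-s/L}\big(W(s)-e^{-1}W(L-s)\big)\,ds=0,\qquad l\in\mathbb Z.
$$

Hence $W(s)=e^{-1}W(L-s)$ on $[0,L]$. Using this identity twice gives $W=e^{-2}W$, so $W=0$ on $[0,L]$. By Lemma 2.2(2), $c=0$, and so $\psi=0$.

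In both cases $v=e^{-\tau A}\varphi_T$, and Lemma 2.2(3) gives $\varphi_T=0$. Lemma 3.1 proves (2).

Finally, $d_\omega$ takes every positive value as $a$ and $\omega$ vary. Comparing (1) and (2) with Theorem 4.3 gives $L^*=L$. ∎

Although the obstructing diffusivities are dense, they are exceptional in the sense of category.

**Corollary 5.5.** *Fix the spatial operator, and let the kernels be as in Theorem 5.4. Among the positive functions in $C([0,T])$, those $b$ for which $(P_i)$ is approximately memory-type controllable from every $\omega$ form a dense $G_\delta$ set.*

*Proof.* Density is the case $L=\infty$ of Theorem 5.4. For fixed $f$, the pair $(u(T),z(T))$ depends continuously on $b$, by the Duhamel formula and Gronwall's lemma. So the $b$ for which a given target can be approached from $u_0=0$ with error less than $1/m$ form an open set. Intersect these sets over $m$, a countable dense set of targets and a countable base of regions. ∎

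## 6. Periodic Diffusivities and Exponential Memory

For constant $b$, the next theorem also follows from the spectral decomposition of the system for $(u,z)$. For variable $b$ we use a Floquet argument.

**Theorem 6.1.** *Let $\widetilde M(t)=\kappa e^{-\alpha t}$ and $M(t,s)=\widetilde M(t-s)$, where $\kappa\ne0$ and $\alpha\in\mathbb R$. Suppose that $b(t+\Pi)=b(t)$ on $[t_0,t_1]$, where $\Pi>0$ and $0\le t_0<t_1\le T-\Pi$. Then $(P_i)$ is approximately memory-type controllable from every $\omega$, for $i=1,2,3$. In particular, this holds if $b$ is $\Pi$-periodic and $T>\Pi$.*

*Proof.* **Step 1: A system of ordinary differential equations.** Let $\varphi$ be invisible, and put

$$
\eta(t)=e^{-\alpha(T-t)}\psi-\int_t^Te^{-\alpha(s-t)}\varphi(s)\,ds.
$$

Take $c\in H$ vanishing outside $\omega$, and let $\Theta(\mu)=(A+\mu)^{-1}c$. As in the proof of Theorem 4.3, the row vector $\Xi(t,\mu)=([\varphi(t),\Theta(\mu)],[\eta(t),\Theta(\mu)])$ satisfies

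$$
-\partial_t\Xi=\Xi\,\mathsf C,\qquad \mathsf C(t,\mu)=\begin{pmatrix}\mu b(t)&-1\\ \kappa&-\alpha\end{pmatrix}.
$$

By Lemma 2.1, $\Xi$ is meromorphic in $\mu\in\mathbb C$. It is bounded for $\mu=\nu^2$ with $\operatorname{Re}\nu\ge1$, since then $|k^2+\nu^2|\ge1$ for all real $k$.

If $\Xi\equiv0$ for every such $c$, then Lemma 2.2(3) at $t=T$ gives $\varphi_T=\psi=0$, as required. We suppose that $\Xi\not\equiv0$ for some $c$ and seek a contradiction.

**Step 2: The Floquet multipliers.** On $[t_0,t_1]$, the rows $\Xi(t,\mu)$ and $\Xi(t+\Pi,\mu)$ solve the same system. Their determinant $\mathcal D$ therefore satisfies

$$
\mathcal D(t_1,\mu)=\mathcal D(t_0,\mu)\exp\Big(-\mu\int_{t_0}^{t_1}b+\alpha(t_1-t_0)\Big).
$$

The function $\nu\mapsto\mathcal D(t_1,\nu^2)$ is bounded and holomorphic in $\operatorname{Re}\nu\ge1$, and it decays faster than every exponential along the real axis. By the Phragmén–Lindelöf principle it is zero. Thus $\Xi(t_1,\mu)=\varrho(\mu)\,\Xi(t_1+\Pi,\mu)$ for a meromorphic function $\varrho$.

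Let $U(\mu)$ be the transition matrix from $t_1$ to $t_1+\Pi$ of the system

$$
y'=\mu by-z,\qquad z'=\kappa y-\alpha z. \tag{6.1}
$$

We have $\Xi(t_1,\mu)=\Xi(t_1+\Pi,\mu)U(\mu)$, so $\varrho(\mu)$ is an eigenvalue of $U(\mu)$ outside a discrete set. Both $\|U\|$ and $\|U^{-1}\|$ are at most $Ce^{C|\mu|}$. Hence $\varrho$ is entire, has no zeros and is of exponential type. By Hadamard's theorem, $\varrho=e^{c_0+c_1\mu}$. The other eigenvalue has the same form, because

$$
\det U=\exp\Big(\mu\int_{t_1}^{t_1+\Pi}b-\alpha\Pi\Big).
$$

**Step 3: Asymptotics of the trace.** Let $\mu=-\lambda$ with $\lambda\to+\infty$. The solutions of (6.1) satisfy

$$
y(t)=e^{-\lambda\int_{t_1}^tb}y(t_1)-\int_{t_1}^te^{-\lambda\int_s^tb}z(s)\,ds,
$$

$$
z(t)=e^{-\alpha(t-t_1)}z(t_1)+\kappa\int_{t_1}^te^{-\alpha(t-s)}y(s)\,ds.
$$

For fixed data they are bounded uniformly in $\lambda$, and $\|y\|_{L^1}=O(\lambda^{-1})$. The data $(1,0)$ give $z=O(\lambda^{-1})$, and hence $y(t_1+\Pi)=O(\lambda^{-2})$. The data $(0,1)$ give $\lambda y(t)\to-e^{-\alpha(t-t_1)}/b(t)$ boundedly for $t>t_1$. Therefore

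$$
\operatorname{tr}U(-\lambda)=e^{-\alpha\Pi}\Big(1-\frac\kappa\lambda\int_{t_1}^{t_1+\Pi}\frac{dt}{b(t)}\Big)+o(\lambda^{-1}). \tag{6.2}
$$

Since $\det U(-\lambda)\to0$, one of the two eigenvalues tends to $e^{-\alpha\Pi}$. Being an exponential in $\mu$, it is constant. The other eigenvalue is then exponentially small. This contradicts the nonzero term of order $\lambda^{-1}$ in (6.2). ∎

We close by showing that the hypotheses on the time, the kernel and the degeneracy cannot be dropped.

**Example 6.2 (A minimal time).** Let $M=\widetilde M=1$ and $0<\Pi<\pi$. Let $b$ be the $\Pi$-periodic Lipschitz function equal to $1/\cos(t-\Pi/2)$ on $[0,\Pi]$. For $T\le\Pi$, the computation (1.1) gives

$$
\cos(T-\Pi/2)\,Y+\big(\sin(T-\Pi/2)-\mu\big)Z=\cos(\Pi/2).
$$

If $\omega$ is not dense in $\Omega$, Proposition 4.2 and Theorem 6.1 show that each property in Definition 1.2 holds if and only if $T>\Pi$.

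**Example 6.3 (A non-exponential kernel).** Let $b=1$, $\widetilde M(t)=J_1(2t)/t$ and $M(t,s)=\widetilde M(t-s)$, where $J_1$ is the Bessel function. The Laplace transform of $\widetilde M$ is $m(s)=(\sqrt{s^2+4}-s)/2$, and $s+m=1/m$. Hence $(1-\mu m)\widehat y=m$, which means that

$$
Y-\mu Z=\widetilde M(T).
$$

Thus $L^*=0$ for every $T$. When $T$ is below the first positive zero of $\widetilde M$, Theorem 5.4 shows that a small variation of $b$ in time *restores* approximate memory-type controllability from every region.

**Proposition 6.4.** *Let $i=2$, $a(x)=x^2$ and $b=1$. Take the kernels of Theorem 6.1 with $\kappa=1$ and $\alpha\ge9/4$. If $0\notin\overline\omega$, then $(P_2)$ is not approximately memory-type controllable in any time.*

*Proof.* Lemma 3.1 does not use compactness of the resolvent, so it remains valid. The unitary substitution $u(x)=x^{-1/2}\tilde u(r)$, $r=-\log x$, turns $A$ into $-\partial_r^2+\frac14$ on $(0,\infty)$, with a Dirichlet condition at $0$. It maps $\omega$ into some interval $(0,r_0)$.

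For $\operatorname{Re}\nu>0$, the number $\nu^2+\alpha-\frac14$ lies outside $[-2,2]$. The equation

$$
w+w^{-1}=\nu^2+\alpha-\tfrac14
$$

therefore has a holomorphic root $w(\nu)$ with $|w|<1$. Let $\mathcal L$ denote the Laplace transform in $r$, and choose a nonzero $\psi\in L^2(r_0,\infty)$. By the Paley–Wiener theorem for the half-plane, there is $\varphi_T\in L^2(r_0,\infty)$ with $\mathcal L\varphi_T=-w\,\mathcal L\psi$.

Solve (5.1) for all $\tau>0$ and take the Laplace transform in $\tau$. For large $s>0$, put $\nu=\big(s+\frac1{s+\alpha}+\frac14\big)^{1/2}$. Then $w(\nu)=1/(s+\alpha)$ and $(\nu^2-\partial_r^2)\widehat\phi(s)=\varphi_T+w(\nu)\psi$. For $r<r_0$, the Dirichlet Green function gives

$$
\widehat\phi(s,r)=\frac{\sinh(\nu r)}{\nu}\big(\mathcal L\varphi_T+w\,\mathcal L\psi\big)(\nu)=0.
$$

So the solution is invisible, although $\psi\neq0$. ∎

## 7. Appendix

For $i=1,2$ we give the arguments at the endpoint $0$; those at $1$ are symmetric. By Assumption 1.1, $a/x^K$ is nonincreasing near $0$. Hence, near $0$,

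$$
a(x)\ge cx^K,\qquad \gamma(x):=\int_0^x\frac{y}{a(y)}\,dy\le Cx^{2-K}. \tag{7.1}
$$

### 7.1. Proof of Lemma 2.1

For $i=3$ this is Rellich's theorem. For $i=1,2$, the unit ball of $V$ is bounded and equicontinuous on compact subintervals. Near $0$ its elements satisfy

$$
|u(x)|^2\le\int_0^x\frac{dy}{p(y)}\qquad\text{or}\qquad|u(x)|^2\le C+2\int_x^{1/2}\frac{dy}{a(y)},
$$

in the Dirichlet and the zero-flux case respectively. Both majorants are integrable against $\rho\,dx$, by (7.1). The Arzelà–Ascoli theorem and dominated convergence show that $V\subset H$ is compact. ∎

### 7.2. Proof of Lemma 2.2

(1) The function $\vartheta=d(\cdot,\omega)$ is bounded and satisfies $p|\nabla\vartheta|^2\le\rho$. So multiplication by $e^{-m\vartheta}$ preserves $V$. For $c\in V$, put $W(s)=\int_0^s\cos(r\sqrt A)c\,dr$ and

$$
e(s)=\int_\Omega e^{-m(\vartheta+s)}\big(\rho|W_s|^2+p|\nabla W|^2\big)\,dx,\qquad m>0.
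$$

Since $W_{ss}+AW=0$,

$$
e'(s)=-me(s)+2m\operatorname{Re}\int_\Omega e^{-m(\vartheta+s)}p\,\nabla W\cdot\nabla\vartheta\;\overline{W_s}\,dx\le0.
$$

For $0\le s\le L$ it follows that

$$
\|\chi_\omega\cos(s\sqrt A)c\|^2\le\int_\Omega e^{m(L-\vartheta)}|c|^2\rho\,dx.
$$

This extends to all $c\in H$ by density. Letting $m\to\infty$ proves (1).

(2) Put $W(s)=\cos(s\sqrt A)c$, which is even in $s$. We claim that $W=0$ on $\{|s|+\vartheta(x)<L\}$.

For $i=3$ this is the global Holmgren–John theorem [12, 13]: a distribution solution of $W_{ss}=\Delta W$ in $(-L,L)\times\Omega$ that vanishes on $(-L,L)\times\omega$ also vanishes on $\{|s|+d(x,\omega)<L\}$.

For $i=1,2$ we may take $W$ real. After mollifying in $s$, at the cost of an arbitrarily small decrease of $L$, we may also take $W$ of class $C^2$. Fix $x_*\in\omega$, put $\Psi=pW_x$, and for $x\ge x_*$ define

$$
e(x)=\int_{|s|<L-d(x,x_*)}\big(p\rho W_s^2+\Psi^2\big)\,ds.
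$$

The $x$-derivative of the integrand is $(p\rho)'W_s^2+2\rho(W_s\Psi)_s$. The endpoints of the interval move inward with speed $\sqrt{\rho/p}$, and

$$
2\rho|W_s\Psi|\le\sqrt{\rho/p}\,\big(p\rho W_s^2+\Psi^2\big).
$$

Therefore $e'\le(|a'|/a)e$. Since $e(x_*)=0$, we get $e=0$. The case $x\le x_*$ is symmetric, and the claim follows.

Thus $c=0$ on $\{\vartheta<L\}$. The set $\{\vartheta=L\}$ is null, because $\nabla\vartheta\ne0$ a.e. on $\{\vartheta>0\}$. Since $d_\omega\le L$, we conclude that $c=0$. The assertion on eigenfunctions follows by taking $L>d_\omega$.

(3) The second hypothesis implies the first, by analyticity in $\tau$ and the Laplace transform. Under the first, the meromorphic function $\chi_\omega(A+\mu)^{-1}c$ vanishes identically. Its residues are the $\chi_\omega\pi_\lambda c$, so (2) gives $\pi_\lambda c=0$ for every eigenvalue $\lambda$. ∎

### 7.3. Proof of Lemma 2.4

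**Step 1: Local solutions.** Consider the system

$$
\Phi'=\Psi/p,\qquad\Psi'=\mu\rho\Phi. \tag{7.2}
$$

To an interior point $o$ we attach the two solutions with data $(1,0)$ and $(0,1)$ at $o$. To $o=0$ we attach the single solution

$$
\Phi=\sum_{m\ge0}\mu^m\Phi_m,\qquad\Phi_{m+1}(x)=\int_0^x\frac1{p(y)}\int_0^y\rho(r)\Phi_m(r)\,dr\,dy.
$$

Here $\Phi_0=\int_0^xp^{-1}$ in the Dirichlet case and $\Phi_0=1$ in the zero-flux case. Near $0$, the function $\Phi_0$ is bounded and $\rho\Phi_0$ is integrable.

Induction gives $0\le\Phi_m\le\Phi_0\gamma^m/m!$. For $i=1$ this uses $\rho\Phi_0=\gamma'$, and for $i=2$ it uses the monotonicity of $\Phi_0\gamma^m$. Therefore

$$
|\Phi|\le\Phi_0e^{|\mu|\gamma},\qquad|\Psi|\le1+|\mu|e^{|\mu|\gamma}\int_0^x\rho\Phi_0. \tag{7.3}
$$

**Step 2: Growth in $\mu$.** For a solution of (7.2), put $Q=|\mu|p\rho|\Phi|^2+|\Psi|^2$. Then

$$
Q'=|\mu|(p\rho)'|\Phi|^2+2\rho\operatorname{Re}\big((|\mu|+\mu)\Phi\overline\Psi\big).
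$$

We have $\big||\mu|+\mu\big|=2|\mu|^{1/2}\operatorname{Re}\sqrt\mu$, $p\rho=a^{\pm1}$ and $p/\rho=a$. Hence

$$
|Q'|\le\Big(\frac{|a'|}a+\frac{2\operatorname{Re}\sqrt\mu}{\sqrt a}\Big)Q. \tag{7.4}
$$

Let $I\subset(0,1)\cup\{o\}$ be a compact interval containing $o$, on which $d(\cdot,o)\le L$. We claim that $\|\Phi\|_{L^2(I;\rho\,dx)}$ satisfies (2.1). It suffices to consider large $|\mu|$. For interior $o$, the claim follows at once from (7.4).

For $o=0$, put $x_\mu=|\mu|^{-1/(2-K)}$. By (7.1) and (7.3), $|\Phi|\le C\Phi_0$ on $(0,x_\mu]$, and $Q(x_\mu)$ is bounded by a power of $|\mu|$. The function $1/a$ is also bounded by a power of $|\mu|$ on $I\cap[x_\mu,1)$. Near $0$, Assumption 1.1 gives $|a'|/a\le2K/x-a'/a$. Since $a$ is bounded above,

$$
\int_{I\cap[x_\mu,1)}\frac{|a'|}{a}\,dx\le C\log|\mu|.
$$

Integrating (7.4) from $x_\mu$ proves the claim.

**Step 3: Localization.** Since $L>d_\omega$, finitely many open $d$-balls of radius $L$, centred at points $x_1<\dots<x_l$ of $\omega$, cover $[0,1]$. Hence

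$$
d(0,x_1)<L,\qquad d(x_j,x_{j+1})<2L,\qquad d(x_l,1)<L.
$$

Let $o_0=0$ and $o_l=1$. For $0<j<l$, let $o_j$ be the $d$-midpoint of $[x_j,x_{j+1}]$. Choose a smooth partition of unity $\zeta_0,\dots,\zeta_l$ on $[0,1]$ whose transitions occur in small neighbourhoods of the $x_j$. We can arrange that $\operatorname{supp}\zeta_j'\subset\omega$ and that $\operatorname{supp}\zeta_j$ is an interval $I$ as in Step 2, with $o=o_j$.

The required functions are the products $\zeta_j\Phi$, where $\Phi$ runs over the solutions attached to $o_j$. They are entire in $\mu$, and Step 2 gives property (2).

For property (1), only the boundary condition needs checking. In the Dirichlet case $\Phi(0)=0$ and $\Psi$ is bounded. In the zero-flux case $\Psi=O(x)$. In both cases $\zeta_0\Phi\in V$, and $\liminf_{x\to0}|\Psi w|=0$ for every $w\in V$. Integration by parts gives $\zeta_0\Phi\in D(A)$ and

$$
(A+\mu)(\zeta_0\Phi)=-\rho^{-1}\big((p\zeta_0'\Phi)'+p\zeta_0'\Phi'\big),
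$$

which vanishes outside $\omega$. The same formula holds for the other $\zeta_j$.

Finally, let $Aw=\lambda w$ and $\Phi=\Phi(\cdot,-\lambda)$. Then

$$
0=[(A-\lambda)(\zeta_0\Phi),w]=\int_0^1\zeta_0'\;p(\Phi w'-\Phi'w)\,dx.
$$

The Wronskian $p(\Phi w'-\Phi'w)$ is constant and $\int\zeta_0'=-1$, so the Wronskian is zero. Thus $w$ is a multiple of the solution attached to $0$, and likewise of the solution attached to $1$. It is also a combination of the two solutions attached to each interior $o_j$. Writing $w=\sum_j\zeta_jw$ proves property (3). ∎
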